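# A Short Proof of the Learnability of Unfaithful $K$-separable Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Soh and Tatikonda (2019) proved that a weakly $K$-separable Gaussian graphical model on $p$ nodes, faithful or not, can be learned from on the order of $K\log p$ samples. Their proof relies on the distribution of the Schur complement of a Wishart matrix, a matrix concentration inequality and an eigenvalue interlacing theorem. We give a self-contained proof of about one page that needs none of these. It replaces paths by cuts, and random matrices by two chi-squared variables. The resulting theorem has a weaker hypothesis and a smaller sample bound. The same lemmas give short proofs of the other theorems of that paper, including precision matrix recovery for strongly $K$-separable models.

**Keywords:** Gaussian graphical models, faithfulness, graph cuts, conditional covariance, sample complexity

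## 1. Introduction

The graph of a Gaussian vector $X\sim\mathcal N(0,\Sigma)$ records the non-zero off-diagonal entries of $\Omega=\Sigma^{-1}$ (Lauritzen (1996)). A natural way to learn it is to delete the pair $(i,j)$ whenever $X_i\perp X_j\mid X_S$ for some small set $S$. This can fail, because cancellation can produce a conditional independence even though $S$ does not separate $i$ from $j$. Such a relation is called unfaithful.

Soh and Tatikonda (2019) avoid the problem by testing whether $i$ and $j$ are connected in the graph of all pairwise dependences given $X_S$. We write ST-$k$ for the statement numbered $k$ in their paper. Their main theorem, ST-10, says that the sample version of this procedure recovers a weakly $K$-separable graph with probability at least $1-\epsilon$. The explicit sample size, given in their equation (69), is

$$n\ \ge\ K+\frac{24\lambda_{\max}^2+8\beta\lambda_{\max}}{\beta^2}\,\log\frac{8p^{K+2}}{\epsilon}. \tag{1}$$

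Here $\lambda_{\max}$ is the largest eigenvalue of $\Sigma$, and $\beta$ is a lower bound on the magnitude of every non-zero conditional covariance given $K$ variables.

The contributions of this note are as follows.

- We prove ST-10 from first principles, for the same algorithm. One residual vector, read off from $\Omega X$, identifies both the conditional covariance matrix and the law of each sample conditional variance. Polarization then reduces the whole sample analysis to a one-dimensional Gaussian integral.

- The proof gives more than ST-10. The eigenvalue $\lambda_{\max}$ is replaced by the largest variance, and $\beta$ need only bound the largest conditional covariance across each cut. Each change can lower the sample bound by an unbounded factor.

- We derive all the exact-covariance results from one commutator identity. For a cut crossed by no edge, it gives the faithfulness test. For a cut crossed by one edge, it gives the weight of that edge.

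Section 2 fixes notation. Section 3 treats the faithfulness test, Section 4 the main theorem, and Section 5 strongly separable models. Section 6 gives two examples. Proofs are in the appendices, and **the complete proof of the main theorem consists of A.1–A.3, B.1 and B.3.**

### 1.1. Related Work

All three algorithms below are due to Soh and Tatikonda (2014, 2019), as are the characterization of faithfulness by a partition of $S^c$ and the plan of taking a union bound over conditioning sets. For $S=\emptyset$, the equality of the components of the covariance and concentration graphs appears in Malouche and Rajaratnam (2009, Lemma 5). Anandkumar et al. (2012) analyzed conditional covariance thresholding for walk-summable models.

Our tools are classical, and what we add is the way they are combined. The projection argument for residuals goes back to Fisher (1924), and Misra et al. (2020) use residual variances for structure learning. Polarization is applied to ordinary sample covariances by Bickel and Levina (2008) and Ravikumar et al. (2011). Our chi-squared estimate is the usual Chernoff calculation, as in Laurent and Massart (2000). The commutator identity is a standard matrix identity, closely related to the geometric resolvent identity for Schrödinger operators (Kirsch (2008)). Finding components by thresholding is single linkage clustering (Tan et al. (2015)), and connectivity conditions like Definition 4 are familiar in clustering (compare Bühlmann et al. (2013)). No result from these works is assumed in our proofs.

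## 2. Preliminaries

### 2.1. Linear Algebra

For a matrix $M$, let $M_{IJ}$ be the submatrix with rows $I$ and columns $J$, let $M_I=M_{II}$, and let $\|M\|$ be the spectral norm. A *cut* of a finite set is a partition $(U,V)$ of it into two non-empty parts. If $M$ is symmetric and $(U,V)$ is a cut of its index set, put

$$M[U,V]=\max_{a\in U,\ b\in V}|M_{ab}|.$$

### 2.2. Graph Theory

Let $\mathcal G=(\mathcal W,\mathcal E)$ be a graph on $\mathcal W=\{1,\dots,p\}$. Write $S^c=\mathcal W\setminus S$, and $\mathcal G_I$ for the subgraph induced on $I$. A set $S$ *separates* $i,j\in S^c$ if they lie in different components of $\mathcal G_{S^c}$.

An edge *crosses* a cut if it has one end in each part. Two nodes lie in different components exactly when they are on opposite sides of some uncrossed cut. Hence two graphs on the same nodes with the same uncrossed cuts have the same components.

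For $i\ne j$, let $\Lambda_0(i,j)$ be the family of sets $S\subseteq\mathcal W\setminus\{i,j\}$ with $|S|\le K$ that separate $i$ and $j$ once the edge $(i,j)$, if present, is deleted.

**Definition 1** *The graph $\mathcal G$ is weakly $K$-separable if $\Lambda_0(i,j)\neq\emptyset$ for all non-adjacent $i\ne j$. It is strongly $K$-separable if this holds for all $i\ne j$.*

We take $0\le K\le p-2$ throughout. This is implicit in ST-10, whose algorithm conditions on $K$ nodes other than $i$ and $j$.

### 2.3. Gaussian Graphical Model

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and let $\Omega=\Sigma^{-1}$. From now on, $\mathcal G$ joins $i\neq j$ when $\Omega_{ij}\ne0$. The extreme eigenvalues of $\Sigma$ are $\lambda_{\min}$ and $\lambda_{\max}$, and

$$\tau=\max_i\Sigma_{ii}\le\lambda_{\max}.$$

Let $C^S$ be the conditional covariance matrix of $X_{S^c}$ given $X_S$. Let $H^S$ be the graph on $S^c$ that joins $a\ne b$ when $C^S_{ab}\ne0$, that is, when $X_a\not\perp X_b\mid X_S$. A relation $X_u\perp X_v\mid X_S$ is *faithful* if $S$ separates $u$ and $v$.

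### 2.4. Sample Covariance

Let $\mathbf Y$ be an $n\times p$ matrix whose rows are independent copies of $X$, and let $\mathbf Y_S$ consist of its columns in $S$. For $n>|S|$, the matrix $\mathbf Y_S$ has full column rank almost surely. Thus

$$P=I-\mathbf Y_S(\mathbf Y_S^\top\mathbf Y_S)^{-1}\mathbf Y_S^\top$$

is an orthogonal projection of rank $n-|S|$, with $P=I$ when $S=\emptyset$. The sample conditional covariance matrix is

$$\widehat C^S=\frac{1}{n-|S|}\,\mathbf Y_{S^c}^\top P\,\mathbf Y_{S^c}. \tag{2}$$

Expanding $P$ gives the estimator in equation (10) of Soh and Tatikonda (2019). For a threshold $\alpha>0$, let $\widehat H^S$ be the graph on $S^c$ that joins $a\ne b$ when $|\widehat C^S_{ab}|\ge\alpha$. The *sample version* of an algorithm uses $\widehat C^S$ and $\widehat H^S$ in place of $C^S$ and $H^S$.

## 3. Testing Conditional Independence Relations

The faithfulness test is a connectivity query.

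**Algorithm 1** (Soh and Tatikonda). Given a relation $X_u\perp X_v\mid X_S$, declare it faithful if and only if $u$ and $v$ lie in different components of $H^S$.

**Theorem 2 (ST-7)** *For every $S$ and every cut $(U,V)$ of $S^c$,*

$$C^S[U,V]=0\quad\Longleftrightarrow\quad\text{no edge of }\mathcal G_{S^c}\text{ crosses }(U,V). \tag{3}$$

*Hence $H^S$ and $\mathcal G_{S^c}$ have the same components, and Algorithm 1 is correct.*

### 3.1. The Test with Samples

**Theorem 3 (ST-8)** *Fix $S$ with $|S|\le p-2$, and let $0<\epsilon<1$. Suppose every non-zero off-diagonal entry of $C^S$ has magnitude at least $\beta>0$. If $\alpha=\beta/2$ and*

$$n\ \ge\ |S|+\frac{16\tau^2+8\beta\tau}{\beta^2}\,\log\frac{2(p-|S|)^2}{\epsilon},$$

*then $\widehat H^S=H^S$ with probability at least $1-\epsilon$. On this event, every decision about conditional independence or faithfulness given $X_S$ is correct.*

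## 4. Weakly $K$-separable Gaussian graphical models

The graph is learned by repeating the query over all conditioning sets of size $K$.

**Algorithm 2** (Soh and Tatikonda). Start from the complete graph. Delete $(i,j)$ if $i$ and $j$ lie in different components of $H^S$ for some $S\subseteq\mathcal W\setminus\{i,j\}$ with $|S|=K$. Output the remaining edges $\widehat{\mathcal E}$.

The original formulation first checks that $i$ and $j$ are non-adjacent in $H^S$ and then calls Algorithm 1. This is the same rule, also in the sample version, because nodes in different components are non-adjacent.

The output depends only on which cuts are uncrossed, so we need a signal condition only for cuts.

**Definition 4** *A number $\beta>0$ is a cut margin if, for every $S$ with $|S|=K$ and every cut $(U,V)$ of $S^c$, either $C^S[U,V]=0$ or $C^S[U,V]\ge\beta$.*

**Theorem 5 (Main theorem; contains ST-9 and ST-10)** *Let $\mathcal G$ be weakly $K$-separable.*

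*(a) With exact covariances, Algorithm 2 outputs $\mathcal E$.*

*(b) Let $\beta$ be a cut margin, $\alpha=\beta/2$ and $0<\epsilon<1$. The sample version of Algorithm 2 satisfies $\mathbb P(\widehat{\mathcal E}=\mathcal E)\ge1-\epsilon$ whenever*

$$n\ \ge\ K+\frac{16\tau^2+8\beta\tau}{\beta^2}\,\log\frac{2p^{K+2}}{\epsilon}. \tag{4}$$

Every $\beta$ allowed in ST-10 is a cut margin, since $C^S[U,V]$ is the magnitude of an off-diagonal entry of $C^S$. Also, (1) implies (4), since $\tau\le\lambda_{\max}$. So part (b) gives ST-10 at full strength, constants included.

A cut margin can also be read directly from the precision matrix.

**Proposition 6** *Suppose $\mathcal E\ne\emptyset$. Let $\omega=\min_{(i,j)\in\mathcal E}|\Omega_{ij}|$ and $\rho=\max_i\sum_j|\Omega_{ij}|$. Then $\omega/\rho^2$ is a cut margin, for every $K$.*

### 4.1. Comparisons to existing proofs

- *The published proof*: This is the only proof of ST-10 that we know. Its sample analysis imports the Wishart law of a Schur complement (Eaton (2007)), an interlacing theorem (Smith (1992)) and a spectral tail bound (Zhu (2012)). The last rests in turn on the matrix Bernstein inequality and a count of Gaussian pairings of every order. Lemma 11 replaces all of this by a scalar calculation. The structural part of the published proof was already short. It uses block inversion and the global Markov property, and here it follows from Lemmas 9 and 10.

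- *A shortcut from other literature*: One could keep the Wishart law and follow it with a bivariate tail bound, as Wang et al. (2024, Appendix C) do for partial correlations. That route still determines the joint law of a random matrix first. Since we polarize, we need only the length of one projected Gaussian vector at a time. The decomposition that supplies this vector has already been proved for the structural part.

- *Constants*: Substituting equation (51) of Soh and Tatikonda (2019) into their (49) gives $8\epsilon\lambda_{\max}$ where ST-16 has $4\epsilon\lambda_{\max}$. Lemma 11 implies ST-16 as printed, so the constants in (1) are valid.

## 5. Strongly $K$-separable Gaussian graphical models

Fix $i\ne j$ and $S\subseteq\mathcal W\setminus\{i,j\}$ with $|S|\le K$, and put $J=S^c\setminus\{i,j\}$. Let $A$ be the set of nodes of $J$ in the component of $i$ in $H^{S\cup\{j\}}$. Let $B$ be the set of nodes of $J$ in the component of $j$ in $H^{S\cup\{i\}}$.

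Soh and Tatikonda accept $S$ if it belongs to one of three families. In this notation, their $\Lambda_2$ is defined by $B=\emptyset$ and their $\Lambda_3$ by $A=\emptyset$. Their $\Lambda_1$ is defined by $A\ne J$, $B\ne J$ and $A\cap B=\emptyset$. Disjoint non-empty subsets of $J$ are automatically proper, so the three cases together say just that $A\cap B=\emptyset$.

**Algorithm 3** (Soh and Tatikonda). For each $i\ne j$, choose $S$ as above with $A\cap B=\emptyset$, and output

$$\frac{-C^S_{ij}}{C^S_{ii}C^S_{jj}-(C^S_{ij})^2}. \tag{5}$$

**Theorem 7 (ST-11)** *The sets accepted by Algorithm 3 are exactly those in $\Lambda_0(i,j)$, and for each of them (5) equals $\Omega_{ij}$. So if $\mathcal G$ is strongly $K$-separable, the algorithm recovers every off-diagonal entry of $\Omega$.*

Let $\widehat\Omega^S_{ij}$ be (5) computed from $\widehat C^S$. Let $\Delta$ be the maximum of $|\widehat\Omega^S_{ij}-\Omega_{ij}|$ over $i\ne j$ and $S\in\Lambda_0(i,j)$, where an undefined estimate counts as an infinite error.

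**Theorem 8 (contains ST-12)** *Let $\mathcal G$ be strongly $K$-separable, $n>K$ and $0<\delta\le\lambda_{\min}/4$. Then*

$$\mathbb P\left(\Delta\ge\frac{4\delta}{\lambda_{\min}^2}\right)\le4p^{K+2}\exp\left\{-\frac{(n-K)\delta^2}{4\tau^2+4\delta\tau}\right\}.$$

To see that this contains ST-12, recall that ST-12 takes $0<L<1$,

$$C_1=\frac{L\lambda_{\min}^2+2\lambda_{\max}(1+2\lambda_{\max})}{(1-L)L\lambda_{\min}^4},\qquad 0<\epsilon\le C_1\min\left\{1,\frac{L\lambda_{\min}^2}{2(1+2\lambda_{\max})}\right\}.$$

Put $\delta=\epsilon/C_1$. Then $\delta\le\lambda_{\min}^2/(4\lambda_{\max})\le\lambda_{\min}/4$. Also $C_1\ge4\lambda_{\max}^2/\lambda_{\min}^4\ge4/\lambda_{\min}^2$, so $\epsilon\ge4\delta/\lambda_{\min}^2$. Theorem 8 therefore gives the conclusion of ST-12,

$$\mathbb P(\Delta\ge\epsilon)\le4p^{K+2}\exp\left\{-\frac{(n-K)\epsilon^2}{6C_1^2\lambda_{\max}^2+4C_1\epsilon\lambda_{\max}}\right\}.$$

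## 6. Discussion

Two trees show the difference between (1) and (4). In both, $p\ge4$, $K=1$ and $\tau=1$.

*The path graph:* Let $\Sigma_{ij}=2^{-|i-j|}$. Then $C^{\{1\}}_{2,p}=3\cdot2^{-p}$, so the $\beta$ of ST-10 is exponentially small and (1) asks for more than $4^p$ samples. The matrix $\Omega$ is tridiagonal, with entries $-2/3$ next to the diagonal and diagonal entries $5/3$, except for $4/3$ at the two ends. Proposition 6 gives the cut margin $2/27$. With threshold $1/27$, the same algorithm therefore needs only $O(\log(p/\epsilon))$ samples. Rates governed by $\omega/\rho^2$ are known for other estimators (Cai et al. (2011)); the point here is that Algorithm 2 attains one.

*The star graph:* Let $X_1=g_1$ and $X_i=\frac12g_1+\frac{\sqrt3}{2}g_i$ for $i\ge2$, with $g_1,\dots,g_p$ independent standard Gaussians. Given the center, all off-diagonal conditional covariances vanish. Given a leaf, they equal $3/8$ or $3/16$. So $\beta=3/16$ is allowed in both theorems. Since $\lambda_{\max}\ge p/4$, the bound (1) grows at least like $p^2\log p$, whereas (4) is $O(\log(p/\epsilon))$.

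## 7. Conclusion

The learning theorem of Soh and Tatikonda comes down to two facts. A positive definite matrix and its inverse vanish across the same cuts, and a sample conditional covariance is a difference of two scaled chi-squared variables. Proving these directly removes the random matrix theory and strengthens the theorem.

## Appendix A. Proofs for the exact covariance matrix

### A.1 Two identities

**Lemma 9** *We have $C^S=(\Omega_{S^c})^{-1}$. Moreover, $X_{S^c}$ is the sum of a linear function of $X_S$ and a vector $R\sim\mathcal N(0,C^S)$ independent of $X_S$. In particular, $C^S_{aa}\le\Sigma_{aa}\le\tau$.*

**Proof** The vector $Z=\Omega X$ satisfies $\mathbb E ZX^\top=I$ and $\mathbb E ZZ^\top=\Omega$. So $Z_{S^c}$ has covariance $\Omega_{S^c}$. It is uncorrelated with $X_S$, hence independent of it by joint Gaussianity. Therefore

$$R:=(\Omega_{S^c})^{-1}Z_{S^c}=X_{S^c}+(\Omega_{S^c})^{-1}\Omega_{S^cS}X_S$$

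is independent of $X_S$ and has covariance $(\Omega_{S^c})^{-1}$. Given $X_S$, the vector $X_{S^c}$ is $R$ plus a constant, so this covariance is $C^S$. ■

**Lemma 10** *Let $M$ be symmetric and invertible, and let $(U,V)$ be a cut of its index set. For $u\in U$ and $v\in V$,*

$$M_{uv}=\sum_{a\in U,\ b\in V}(M^{-1})_{ab}\,\big(M_{ub}M_{av}-M_{ua}M_{bv}\big). \tag{6}$$

**Proof** Let $D$ be the diagonal matrix with ones on $U$ and zeros on $V$. Then

$$DM-MD=M\,(M^{-1}D-DM^{-1})\,M.$$

For $a\in U$ and $b\in V$, the middle factor has entry $(M^{-1})_{ab}$ at $(b,a)$ and its negative at $(a,b)$. Its other entries vanish. Now compare the $(u,v)$ entries of the two sides. ■

### A.2 Proof of Theorem 2

**Proof** By (6), $M^{-1}[U,V]=0$ implies $M[U,V]=0$. Apply this to both $C^S$ and $\Omega_{S^c}$, which are mutually inverse by Lemma 9. This proves (3). Thus $H^S$ and $\mathcal G_{S^c}$ have the same uncrossed cuts, and hence the same components. ■

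### A.3 Proof of Theorem 5(a)

**Proof** Since $H^S$ and $\mathcal G_{S^c}$ have the same components, the algorithm deletes $(i,j)$ exactly when some set of size $K$ separates $i$ and $j$. Adjacent nodes have no separator. Non-adjacent nodes have one of size at most $K$, and adding nodes other than $i$ and $j$ enlarges it to a separator of size exactly $K$. ■

### A.4 Proof of Proposition 6

**Proof** If $C^S[U,V]\ne0$, then by (3) there is an edge $(u,v)$ with $u\in U$ and $v\in V$. Applying (6) to $M=\Omega_{S^c}$ gives

$$\omega\le|\Omega_{uv}|\le C^S[U,V]\sum_{x,y\in S^c}|\Omega_{ux}||\Omega_{yv}|\le\rho^2\,C^S[U,V].$$

■

### A.5 Proof of Theorem 7

**Proof** By Theorem 2, $A$ is the union of the components of $\mathcal G_J$ that contain a neighbor of $i$, and $B$ is the corresponding union for $j$. So $A\cap B\neq\emptyset$ exactly when some path from $i$ to $j$ has a non-empty interior lying in $J$. This says that $S$ is accepted exactly when $S\in\Lambda_0(i,j)$.

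For such an $S$, some cut of $S^c$ has $i\in U$ and $j\in V$ and is crossed by no edge other than $(i,j)$. Take $M=C^S$ and $(u,v)=(i,j)$ in (6). Only one term can be non-zero, and we get

$$C^S_{ij}=\Omega_{ij}\big((C^S_{ij})^2-C^S_{ii}C^S_{jj}\big).$$

The bracket is non-zero because $C^S$ is positive definite. So (5) equals $\Omega_{ij}$. ■

## Appendix B. Sample Analysis

### B.1 Chi-squared Distribution

**Lemma 11** *Let $m=n-|S|\ge1$, $a,b\in S^c$ and $\delta>0$. Then*

$$\mathbb P\left(|\widehat C^S_{ab}-C^S_{ab}|\ge\delta\right)\le4\exp\left\{-\frac{m\delta^2}{4\tau^2+4\delta\tau}\right\}.$$

**Proof** We drop the superscript $S$. Apply Lemma 9 to each sample, and let $\mathbf R$ be the matrix whose rows are the resulting residuals. It is independent of $\mathbf Y_S$, and $P\mathbf Y_{S^c}=P\mathbf R$ because $P\mathbf Y_S=0$.

For a fixed vector $w\ne0$, we have $\mathbf Rw=(w^\top Cw)^{1/2}g$, where $g\sim\mathcal N(0,I_n)$ is independent of $P$. So (2) gives

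$$w^\top\widehat Cw=(w^\top Cw)\,\xi,\qquad \xi=\|Pg\|^2/m. \tag{7}$$

Conditioning on $P$ and taking an orthonormal basis of its range shows that $m\xi$ is a sum of $m$ squares of independent standard Gaussians. For $|s|<1$ we have $\mathbb E e^{sg_1^2/2}=(1-s)^{-1/2}$, and hence

$$\log\mathbb E\,e^{sm(\xi-1)/2}=\frac m2\sum_{r\ge2}\frac{s^r}{r}\le\frac{ms^2}{4(1-|s|)}.$$

For $t>0$, Markov's inequality with $s=\pm t/(1+t)$ yields

$$\mathbb P(|\xi-1|\ge t)\le2\exp\left\{\frac{mt^2}{4(1+t)}-\frac{mt^2}{2(1+t)}\right\}=2\exp\left\{-\frac{mt^2}{4+4t}\right\}. \tag{8}$$

Now let $w_\pm=(e_a\pm e_b)/2$, where $e_a,e_b$ are coordinate vectors, and put $q_\pm=w_\pm^\top Cw_\pm\ge0$. Every symmetric $M$ satisfies $M_{ab}=w_+^\top Mw_+-w_-^\top Mw_-$. So (7) gives

$$\widehat C_{ab}-C_{ab}=q_+(\xi_+-1)-q_-(\xi_--1),$$

where the second term is absent if $a=b$. Since $q_++q_-=(C_{aa}+C_{bb})/2\le\tau$, an error of magnitude at least $\delta$ forces $|\xi_\pm-1|\ge\delta/\tau$ for one of the two signs. Apply (8) to each with $t=\delta/\tau$. ■

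### B.2 Proof of Theorem 3

**Proof** Apply Lemma 11 with $\delta=\beta/2$ to each of the at most $(p-|S|)^2/2$ pairs of distinct nodes in $S^c$. With probability at least $1-\epsilon$, all these errors are smaller than $\beta/2$. Then $\widehat H^S=H^S$, and Theorem 2 applies. ■

### B.3 Proof of Theorem 5(b)

**Proof** There are at most $p^{K+2}/2$ choices of a set $S$ of size $K$ and an unordered pair $a\ne b$ in $S^c$. By Lemma 11 and (4), the inequality $|\widehat C^S_{ab}-C^S_{ab}|<\beta/2$ holds for all of them, except with probability at most

$$2p^{K+2}\exp\left\{-\frac{(n-K)\beta^2}{16\tau^2+8\beta\tau}\right\}\le\epsilon.$$

When it does, $\widehat C^S[U,V]$ differs from $C^S[U,V]$ by less than $\beta/2$ for every such $S$ and every cut of $S^c$. As $\beta$ is a cut margin,

$$\widehat C^S[U,V]<\beta/2\quad\Longleftrightarrow\quad C^S[U,V]=0.$$

So $\widehat H^S$ and $H^S$ have the same uncrossed cuts, and hence the same components. The sample version of Algorithm 2 therefore has the same output as the exact version, which is $\mathcal E$ by part (a). ■

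### B.4 Proof of Theorem 8

**Proof** There are at most $p^{K+2}$ triples $(a,b,S)$ with $|S|\le K$ and $a,b\in S^c$. Indeed, each is determined by the list of $a$, $b$ and the elements of $S$, padded with copies of $a$ to length $K+2$. By Lemma 11, outside an event of at most the stated probability, $|\widehat C^S_{ab}-C^S_{ab}|<\delta$ for all these triples. Assume that this holds.

Fix $i\ne j$ and $S\in\Lambda_0(i,j)$. Let $M$ and $\widehat M$ be the $2\times2$ submatrices of $C^S$ and $\widehat C^S$ on $\{i,j\}$. From $\Omega_{S^c}\preceq\lambda_{\min}^{-1}I$ and Lemma 9 we get $M\succeq\lambda_{\min}I$. Since $\|\widehat M-M\|<2\delta\le\lambda_{\min}/2$, we also have $\widehat M\succeq\frac12\lambda_{\min}I$. The off-diagonal entry of $\widehat M^{-1}$ is $\widehat\Omega^S_{ij}$, and that of $M^{-1}$ is $\Omega_{ij}$ by Theorem 7. Hence

$$|\widehat\Omega^S_{ij}-\Omega_{ij}|\le\|\widehat M^{-1}-M^{-1}\|=\|\widehat M^{-1}(M-\widehat M)M^{-1}\|<\frac{4\delta}{\lambda_{\min}^2}.$$

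■
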